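\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\qm}{q_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{On Reverse Fano Inequalities\\ for Conditional $\alpha$-Information\\ and the Number of Side-Channel Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional $\alpha$-information and Fano's inequality give a lower bound on the number of traces needed by a side-channel attack. We determine how many traces this bound can miss when a uniform $n$-bit key leaks through its XOR with a known plaintext. Let $1<\alpha<\infty$, and let $\beta>0$ be the least Bhattacharyya distance per trace between two keys. For Gaussian noise, balanced plaintexts (the number of traces being treated as continuous) and a target success rate of at least $1/2$, the bound misses at most $c_\alpha/(2\beta)$ traces, whatever the key size and the leakage function. The constant is explicit, with $c_2=\frac12\log(4e^\gamma/\pi)$, and optimal: it is approached by the Hamming weight of the inversion S-box. For arbitrary memoryless noise with $\beta\le1$, independent uniform plaintexts and a fixed target, the worst case is $(1+o(1))\frac{\log n}{(\alpha-1)\beta}$ traces. For $\alpha\le 1$, in contrast, the loss can be of order $n/\beta$.
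\end{abstract}

\section{Introduction}

Information measures have served to evaluate side-channel attacks since the framework of Standaert et al.~\cite{SMY09}. De Ch\'erisey et al.~\cite{CGRP19} used Fano's inequality to bound from below the number $\qm$ of traces with which the best attack reaches a given success rate $p$. Liu, Cheng, Guilley and Rioul~\cite{LCGR21} introduced a conditional $\alpha$-information and obtained one such bound $q_\alpha\le\qm$ for each order $\alpha$. In their simulations on the AES, $q_2$ is very close to $\qm$, and much closer than $q_1$ or $q_{1/2}$. The bound was later shown to be exact at $\alpha=\infty$~\cite{BLRCG23}, but to our knowledge its accuracy at finite orders has remained an empirical observation.

In this paper we ask the converse question. \emph{Once the $\alpha$-information bound allows a success rate, how many more traces does the attacker need to achieve it?} We consider an $n$-bit key whose leakage depends on its XOR with the plaintext, and count traces in units of $1/\beta$, where $\beta$ is the least Bhattacharyya distance per trace between two keys. In these units $\qm$ can be of order $n$. The answer has three parts.
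\begin{itemize}
\item For $\alpha>1$, $p\ge\frac12$, \emph{Gaussian noise} and balanced plaintexts, with a continuous number of traces, the gap $\beta(\qm-q_\alpha)$ is at most $c_\alpha/2$, where
\begin{equation}\label{eq-c}
c_\alpha=-\log\Gamma\bigl(1-\tfrac1\alpha\bigr)-\tfrac1\alpha\,\psi\bigl(1-\tfrac1\alpha\bigr)
\end{equation}
and $\psi=\Gamma'/\Gamma$. The same holds for independent uniform plaintexts in the high-noise limit. The $n$-bit version of the leakage function simulated in~\cite{LCGR21} attains this constant as $n\to\infty$ (Theorem~\ref{thm-gap-gauss}).
\item For fixed $\alpha>1$ and $p$, \emph{arbitrary memoryless noise} with $\beta\le1$ and independent uniform plaintexts, the largest possible gap is asymptotic to $\frac{\log n}{\alpha-1}$ (Theorem~\ref{thm-gap-any}).
\item For $\alpha\le1$ the gap can be \emph{linear} in $n$, even in the balanced Gaussian case (Proposition~\ref{prop-low}).
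\end{itemize}
The first two parts come from reverse Fano inequalities which recover the success rate from the $\alpha$-information at the cost of a few extra traces.

Section~\ref{sec-back} sets up the models and the tools. Section~\ref{sec-rev} proves the reverse Fano inequalities, and Section~\ref{sec-comp} relates them to earlier work. Section~\ref{sec-sca} derives the bounds on the number of traces and shows that they are sharp.

\section{Background and Definitions}\label{sec-back}

\subsection{Leakage Models}

The key $K$ is uniform over $\mathbb{F}_2^n$, and $M=2^n$. The attacker sees $q$ plaintexts $\T$, independent of $K$, and the corresponding traces $\Y$. Logarithms are natural and $\Phi$ is the standard normal distribution function.

\begin{definition}[Memoryless Model]
The plaintexts $T_i$ are i.i.d.\ uniform, and $Y_i$ is the output of a memoryless channel with input $K\oplus T_i$. If $W_k$ is the density of $(T_i,Y_i)$ given $K=k$, we set
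\begin{equation}
\beta=-\log\max_{j\ne k}\int\sqrt{W_jW_k}.
\end{equation}
\end{definition}

The channel is arbitrary and may include masking. The standard example is
\begin{equation}\label{eq-awgn}
Y_i=f(K\oplus T_i)+N_i,\qquad N_i\sim\mathcal N(0,\sigma^2).
\end{equation}
Suppose instead that each plaintext is used exactly $q/M$ times in~\eqref{eq-awgn}. The normalized sums of the traces sharing a plaintext are then a sufficient statistic, of the following form.

\begin{definition}[Balanced Gaussian Model]
The attacker sees
\begin{equation}\label{eq-bal}
\Y=\sqrt q\,x_K+\N,\qquad x_k=\frac{\bigl(f(k\oplus t)\bigr)_{t\in\mathbb F_2^n}}{\sigma\sqrt M},
\end{equation}
where $\N$ is a standard Gaussian vector. We set $\beta=\frac18\min_{j\ne k}\|x_j-x_k\|^2$. Since only $q/\sigma^2$ matters in~\eqref{eq-bal}, we let $q$ take all real values $q\ge0$.
\end{definition}

We always assume $0<\beta<\infty$. Let $P=(P_k)_k$ be the posterior distribution of the key after $q$ traces. The optimal attack has success rate $\P_s(q)=\E\max_kP_k$. In both models the Bhattacharyya union bound reads
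\begin{equation}\label{eq-union}
1-\P_s(q)\le Me^{-\beta q}.
\end{equation}

\subsection{Conditional $\alpha$-Information and Fano's Inequality}

By its uniform expansion property, the conditional $\alpha$-information of~\cite{LCGR21} equals
\begin{equation}
I_\alpha(K;\Y|\T)=\log M+\tfrac{\alpha}{\alpha-1}\log B_\alpha(q),
\end{equation}
where
\begin{equation}
B_\alpha(q)=\E\|P\|_\alpha=\E\Bigl(\sum_kP_k^\alpha\Bigr)^{1/\alpha}.
\end{equation}
The case $\alpha=1$ is the Shannon limit, and $B_\infty=\P_s$. Theorem~1 of~\cite{LCGR21} gives $I_\alpha(K;\Y|\T)\ge d_\alpha(\P_s(q)\|\frac1M)$, where $d_\alpha$ is the binary R\'enyi divergence.

\begin{definition}
For a target $p\in(\frac1M,1)$, let
\begin{align}
\qm&=\min\{q:\P_s(q)\ge p\},\\
q_\alpha&=\min\{q:I_\alpha(K;\Y|\T)\ge d_\alpha(p\|\tfrac1M)\}.
\end{align}
\end{definition}

Thus $q_\alpha\le\qm$. As in the simulations of~\cite{LCGR21}, $q_\alpha$ is computed from the information of all $q$ traces together. For $\alpha>1$, the condition that defines it is $B_\alpha(q)\ge p_\alpha$, where $p_\alpha^\alpha=p^\alpha+(M-1)^{1-\alpha}(1-p)^\alpha$. We only need
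\begin{equation}\label{eq-palpha}
p\le p_\alpha\le p+(M-1)^{1/\alpha-1}.
\end{equation}

\subsection{The Escort Posterior}

Unless stated otherwise, $1<\alpha<\infty$ and we write
\begin{equation}
\theta=\frac1\alpha,\qquad a=1-\theta,\qquad \pi_k=\frac{P_k^\alpha}{\|P\|_\alpha^\alpha}.
\end{equation}

\begin{property}[Escort Identities]\label{prop-escort}
$B_\alpha(q)$ is nondecreasing in $q$. It is continuous, nondecreasing and convex in $\theta\in[0,1)$. For $\theta>0$,
\begin{equation}\label{eq-escort}
B_\alpha=\E\,\pi_K^a,\qquad \partial_\theta B_\alpha=\E\bigl[\pi_K^a\log\tfrac1{\pi_K}\bigr].
\end{equation}
\end{property}
\begin{proof}
Monotonicity in $q$ is Jensen's inequality for the posterior martingale. The norm $\|P\|_{1/\theta}$ is continuous in $\theta$, and log-convex by H\"older's inequality. Its derivative is $\|P\|_\alpha\sum_k\pi_k\log\frac1{\pi_k}\ge0$. Both identities then follow from
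\begin{equation}\label{eq-tilt}
\|P\|_\alpha\,\pi_k=P_k\,\pi_k^a,
\end{equation}
since $P_k$ is the conditional probability that $K=k$.
\end{proof}

\begin{property}[Symmetry]\label{prop-sym}
In both models, the law of $\pi_K$ given $K=k$ does not depend on $k$.
\end{property}
\begin{proof}
Translating all keys and all plaintexts by $k$ leaves the model invariant.
\end{proof}

\subsection{Three Classical Inequalities}

Let $V$ be a real function of a standard Gaussian vector, and put $h(v)=\Phi^{-1}(\P(V\le v))$. We use the following facts.
\begin{itemize}
\item \emph{Ehrhard's inequality}~\cite{Ehrhard83}: if the function is convex, then $h$ is concave.
\item \emph{Gaussian isoperimetry}~\cite[Ch.~10]{BLM13}: if it is $\lambda$-Lipschitz, then $h(v+t)\ge h(v)+t/\lambda$ for $t\ge0$.
\end{itemize}
We also use the \emph{Efron--Stein inequality}~\cite[Thm.~3.1]{BLM13}. If $Z$ is a bounded function of independent variables, and $Z_i$ is a bounded function of all of them but the $i$th, then $\Var Z\le\sum_i\E(Z-Z_i)^2$.

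\section{Reverse Fano Inequalities}\label{sec-rev}

In the Gaussian case we move the order from $\alpha$ to $\infty$, and add traces just fast enough to keep $B_\alpha$ from decreasing. This requires comparing the two partial derivatives of $B_\alpha(q)$.

\subsection{Dependence on the Distances}

\begin{property}\label{prop-dist}
Let $\Y=z_K+\N$ for arbitrary vectors $z_k$. Let their Gram matrix $G$ vary affinely with a parameter, and put $D_{jk}=\|z_j-z_k\|^2$. Denoting derivatives by dots,
\begin{equation}\label{eq-dist}
\dot B_\alpha=\frac{\alpha-1}4\,\E\Bigl[\pi_K^a\sum_j\pi_j\dot D_{jK}\Bigr].
\end{equation}
Hence for $1<\alpha\le\infty$, $B_\alpha$ depends only on the distances and is nondecreasing in them. It is also continuous in $G$.
\end{property}
\begin{proof}
Let $\E_0$ denote expectation when $\Y$ is pure noise. The likelihood ratios are then $L_k=\exp(\xi_k-G_{kk}/2)$ with $\xi\sim\mathcal N(0,G)$, and $B_\alpha=\frac1M\E_0\Psi(L)$ for $\Psi=\|\cdot\|_\alpha$. Writing $\xi=G^{1/2}\N$ shows continuity.

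Apply the Gaussian interpolation formula, by which the derivative of $\E_0F(\xi)$ is $\frac12\sum_{j,k}\dot G_{jk}\E_0\partial_{jk}F(\xi)$. The terms with first derivatives of $\Psi$ cancel against those coming from $G_{kk}/2$, so
\[
\dot B_\alpha=\frac1{2M}\sum_{j,k}\dot G_{jk}\,\E_0[L_jL_k\,\partial_{jk}\Psi(L)].
\]
Here $L_jL_k\partial_{jk}\Psi=(\alpha-1)\Psi\,(\pi_j\delta_{jk}-\pi_j\pi_k)$, and
\[
\sum_{j,k}\dot G_{jk}(\pi_j\delta_{jk}-\pi_j\pi_k)=\frac12\sum_{j,k}\pi_j\pi_k\dot D_{jk}.
\]
Therefore $\dot B_\alpha=\frac{\alpha-1}4\E[\|P\|_\alpha\sum_{j,k}\pi_j\pi_k\dot D_{jk}]$, and~\eqref{eq-tilt} gives~\eqref{eq-dist}. Monotonicity for $\alpha=\infty$ follows by taking the limit.
\end{proof}

\subsection{An Inequality for Convex Functions of Gaussian Vectors}

For $0<a<1$, let $u(v)=1/(1+e^v)$, $C=a\psi'(a)$ and
\begin{equation}
w_a=u^a\bigl(C(1-u)+\log u\bigr).
\end{equation}

\begin{lemma}\label{lem-key}
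One has $\int_{\mathbb R}w_a=0$. Moreover, if $V$ is a convex function of a standard Gaussian vector and $\E\,u(V)^a>\frac12$, then $\E\,w_a(V)\ge0$.
\end{lemma}

\begin{proof}
Let $R$ be a random variable with $\P(R>v)=u(v)^a$. Its density is $g_R=au^a(1-u)$. Put
\[
\chi(v)=\frac{\log(1/u)}{1-u}=(1+e^{-v})\log(1+e^v).
\]
Then $\chi>1$. Its derivative $1-e^{-v}\log(1+e^v)$ is positive and increasing, so $\chi$ is increasing and convex. We have $aw_a=g_R\,(C-\chi)$ and
\[
\E\chi(R)=a\!\int_0^1\!\frac{u^{a-1}\log\frac1u}{1-u}\,du=\sum_{i\ge0}\frac a{(a+i)^2}=C.
\]
Hence $\int w_a=0$ and $C>1$.

\emph{Step 1: $R$ is skewed to the right.} Let $\mu=\E R$. Since $u^a\ge u$ and $u$ is the tail of a symmetric law, $\mu\ge0$. We claim that for every bounded nonincreasing function $\omega$ on $(0,\infty)$,
\begin{equation}\label{eq-skew}
\E\bigl[(R-\mu)\,\omega(|R-\mu|)\bigr]\le0 .
\end{equation}
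Since $(\log g_R)'=(1+a)u-a$, the derivative of $t\mapsto\log\frac{g_R(\mu+t)}{g_R(\mu-t)}$ is
\[
(1+a)\Bigl(1-\frac{\sinh\mu}{\cosh\mu+\cosh t}\Bigr)-2a,
\]
which is nondecreasing for $t\ge0$. This log-ratio is therefore convex, and it vanishes at $0$. Also $\delta(t)=g_R(\mu+t)-g_R(\mu-t)$ satisfies $\int_0^\infty t\delta(t)\,dt=0$. So there is $t_0>0$ such that $\delta\le0$ before $t_0$ and $\delta\ge0$ after it. The left side of~\eqref{eq-skew} equals $\int_0^\infty t\delta(t)(\omega(t)-\omega(t_0))\,dt$, whose integrand is nonpositive.

\emph{Step 2: Gaussian $V$.} Let $V\sim\mathcal N(m,\tau^2)$ have density $g_V$, and assume $\E u(V)^a\ge\frac12$. The quantity $\E u(V)^a=\E\Phi(\frac{R-m}\tau)$ is strictly decreasing in $m$. By~\eqref{eq-skew} with $\omega(t)=(\Phi(t/\tau)-\frac12)/t$, it is at most $\frac12$ when $m=\mu$. Hence $m\le\mu$.

Now $g_V(\mu+t)$ is proportional to $e^{-t^2/2\tau^2}e^{-(\mu-m)t/\tau^2}$, and $te^{-(\mu-m)t/\tau^2}\le t$ for all real $t$. So~\eqref{eq-skew} with $\omega(t)=e^{-t^2/2\tau^2}$ gives $\Cov(g_V(R),R)\le0$.

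The set $\{g_V\ge\E g_V(R)\}$ is a compact interval of positive length. Let $\ell$ be the affine function equal to $\chi$ at its endpoints. It is increasing, and $(g_V-\E g_V(R))(\chi-\ell)\le0$ everywhere by convexity of $\chi$. Therefore
\begin{align*}
a\,\E w_a(V)&=-\Cov(g_V(R),\chi(R))\\
&\ge-\Cov(g_V(R),\ell(R))\ge0 .
\end{align*}

\emph{Step 3: General $V$.} The functions $u^a$ and $w_a$ are bounded and continuous. We may thus add to $V$ a small independent centered Gaussian variable, and let its variance tend to $0$ at the end. By Ehrhard's inequality, the distribution function of $V$ is then $F=\Phi\circ h$, where $h$ is smooth and concave with $h'>0$.

A direct computation gives $-aw_a'=g_R\,\zeta$, where
\[
\zeta=1+aC-(1+a)Cu+a\log u .
\]
As $w_a(\pm\infty)=0$, we have $\E\zeta(R)=0$. Integration by parts gives
\begin{equation}\label{eq-parts}
a\,\E w_a(V)=\E[F(R)\zeta(R)],\quad \E u(V)^a=\E F(R).
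\end{equation}
The function $\zeta$ is strictly concave in $u$. Its limits at $v=-\infty$ and $v=+\infty$ are $1-C<0$ and $-\infty$. Having mean zero, it increases strictly to a maximum $\zeta^*>0$ and then decreases strictly.

For $0\le y\le\zeta^*$, let $\ell_y$ be the affine function equal to $h$ at the endpoints of the compact interval $\{\zeta\ge y\}$. For $y=\zeta^*$ take the tangent. Then $F_y=\Phi\circ\ell_y$ is a Gaussian distribution function, and $b(y)=\E F_y(R)$ is continuous in $y$. Concavity of $h$ gives $(F-F_y)(\zeta-y)\ge0$ everywhere. With $b=\E F(R)>\frac12$, it follows that
\begin{equation}\label{eq-cut}
\E[F(R)\zeta(R)]\ge\E[F_y(R)\zeta(R)]+y\,(b-b(y)).
\end{equation}
The tangent lies above $h$, so $b(\zeta^*)\ge b$. If $b(0)\ge b$, take $y=0$. Otherwise take $y$ such that $b(y)=b$. In both cases the last term of~\eqref{eq-cut} vanishes and $b(y)>\frac12$. Step~2 and~\eqref{eq-parts}, applied to $F_y$, show that the right side of~\eqref{eq-cut} is nonnegative.
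\end{proof}

\subsection{Gaussian Noise}

\begin{theorem}[Gaussian Reverse Fano Inequality]\label{thm-gauss}
In the balanced Gaussian model, let $1<\alpha<\infty$ and $B_\alpha(q)\ge\frac12$. With $c_\alpha$ given by~\eqref{eq-c},
\begin{equation}\label{eq-main}
\P_s(q)\le B_\alpha(q)\le\P_s\Bigl(q+\frac{c_\alpha}{2\beta}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Only the second inequality needs proof. Fix $\theta_0=1/\alpha$, let $\theta$ vary in $[0,\theta_0]$, and keep the notation $a=1-\theta$. The function $c(\theta)=-\log\Gamma(1-\theta)-\theta\psi(1-\theta)$ has $c(0)=0$ and $c'(\theta)=\theta\psi'(a)$. Define
\[
q(\theta)=q+\frac{c(\theta_0)-c(\theta)}{2\beta},\qquad H(\theta)=B_{1/\theta}(q(\theta)).
\]
The function $H$ is continuous, and we must show $H(0)\ge H(\theta_0)$. For $0<\theta<\theta_0$, Property~\ref{prop-dist} with $\dot D_{jk}=\|x_j-x_k\|^2\ge8\beta$ for $j\ne k$ gives
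\begin{equation}\label{eq-dq}
\partial_qB_{1/\theta}\ge\frac{2\beta a}{\theta}\,\E[\pi_K^a(1-\pi_K)]>0 .
\end{equation}
By Property~\ref{prop-sym} we may condition on $K=0$. Then $\pi_K=u(V)$ with
\begin{equation}\label{eq-V}
V=\log\sum_{j\ne0}\exp\frac{\langle z_j,\N\rangle-\frac12\|z_j\|^2}{\theta},
\end{equation}
where $z_j=\sqrt{q(\theta)}\,(x_j-x_0)$. This is a convex function of $\N$. Both partial derivatives of $B$ are continuous, so \eqref{eq-escort} and~\eqref{eq-dq} yield
\begin{align}
H'(\theta)&\le\E\bigl[\pi_K^a\log\tfrac1{\pi_K}\bigr]-a\psi'(a)\,\E[\pi_K^a(1-\pi_K)]\notag\\
&=-\E\,w_a(V).\label{eq-H}
\end{align}
Since $H(\theta)=\E u(V)^a$, Lemma~\ref{lem-key} shows that $H'\le0$ wherever $H>\frac12$. If $H(\theta_0)>\frac12$, then $H$ cannot fall below $H(\theta_0)$ as $\theta$ decreases to $0$. If $H(\theta_0)=\frac12$, increase $q$ slightly, which increases $B_\alpha(q)$ strictly, and pass to the limit.
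\end{proof}

For equidistant signals the second inequality in~\eqref{eq-main} is almost an equality.

\begin{proposition}\label{prop-equi}
Suppose that $\|x_j-x_k\|^2=8\beta$ for all $j\ne k$. There is a constant $A_\alpha$, depending only on $\alpha$, such that for all $q>0$,
\begin{equation}
\Bigl|\P_s\Bigl(q+\frac{c_\alpha}{2\beta}\Bigr)-B_\alpha(q)\Bigr|\le\frac{A_\alpha}{\beta q}.
\end{equation}
\end{proposition}
\begin{proof}
By rescaling $q$ and using Property~\ref{prop-dist}, we may take $(x_k)$ to be the standard basis, so that $\beta=\frac14$. Equality holds in~\eqref{eq-H}. In~\eqref{eq-V}, $V$ is the sum of $-\sqrt{q(\theta)}\,N_0/\theta$ and an independent variable. The first term is Gaussian with variance at least $q$, so the density of $V$ satisfies $|g_V'|\le1/q$. As $\int w_a=0$,
\[
|H'(\theta)|=\Bigl|\int w_a\,\bigl(g_V-g_V(0)\bigr)\Bigr|\le\frac1q\int|v\,w_a(v)|\,dv .
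\]
The last integral is bounded over $1-\theta_0\le a<1$, since $w_a$ decays exponentially, uniformly in this range. Integrating over $\theta$ ends the proof.
\end{proof}

\subsection{Arbitrary Noise}

\begin{theorem}[General Reverse Fano Inequality]\label{thm-any}
In the memoryless model, for $1<\alpha<\infty$ and all integers $q,r\ge0$,
\begin{equation}\label{eq-any}
\P_s(q+r)\ge B_\alpha(q)-\bigl(9a^{-2}e^{-\beta r}\bigr)^{\alpha-1}.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first $q$ traces, and number the keys so that $P_1\ge P_2\ge\cdots$. Put $\rho=e^{-\beta r}$, $\varepsilon=a/3$ and $m=\lceil\varepsilon/\rho\rceil$. Let $J$ be the set of keys $k$ with $2\le k\le m+1$ and $P_k\ge(\rho/\varepsilon)^2P_1$, and let $s=\sum_{k\in J}P_k$.

Nonnegative numbers satisfy $\max_kz_k\ge\sum_kz_k-\sum_{j<k}\sqrt{z_jz_k}$. Apply this to $z_k=P_kW_k^{\otimes r}$ for $k\in J\cup\{1\}$, and integrate. The conditional success rate after $r$ more traces is at least
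\begin{multline}\label{eq-list}
P_1+s-\rho\sum_{k\in J}\sqrt{P_1P_k}-\rho\sum_{j<k\text{ in }J}\sqrt{P_jP_k}\\
\ge P_1+s-\varepsilon s-\tfrac12\rho(m-1)s\ \ge\ P_1+(\theta+\varepsilon)s .
\end{multline}
Let $t$ be the largest mass outside $J\cup\{1\}$, or $0$ if there is none. Then
\[
\|P\|_\alpha\le\bigl(P_1^\alpha+P_1^{\alpha-1}s+t^{\alpha-1}\bigr)^\theta .
\]
If $|J|<m$, then $t/P_1\le(\rho/\varepsilon)^2\le\rho/\varepsilon^2$. Bounding $x^\theta$ by its tangent at $P_1^\alpha$ gives $\|P\|_\alpha\le P_1+\theta s+(\rho/\varepsilon^2)^{\alpha-1}$.

If $|J|=m$, then $t\le s/m\le\rho s/\varepsilon$. Subadditivity of $x^\theta$ and the same tangent give $\|P\|_\alpha\le P_1+\theta s+t^a$. Since $a=\theta(\alpha-1)$, the weighted arithmetic--geometric mean inequality gives
\[
t^a\le(\varepsilon s)^a\bigl((\rho/\varepsilon^2)^{\alpha-1}\bigr)^\theta\le\varepsilon s+(\rho/\varepsilon^2)^{\alpha-1}.
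\]
In both cases~\eqref{eq-list} is at least $\|P\|_\alpha-(\rho/\varepsilon^2)^{\alpha-1}$. Averaging over the first $q$ traces proves~\eqref{eq-any}.
\end{proof}

To absorb the error term in~\eqref{eq-any}, we need a lower bound on the growth of $B_\alpha$.

\begin{lemma}\label{lem-growth}
In the memoryless model, if $\pi$ is the escort posterior after $q\ge1$ traces, then
\begin{equation}
B_\alpha(q)-B_\alpha(q-1)\ge\frac{\min(a,\theta)}q\,\Var\sqrt{\pi_K}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde\pi$ be the escort posterior after $q-1$ traces. By~\eqref{eq-escort} and $P_k=\|P\|_\alpha\pi_k^\theta$,
\[
B_\alpha(q-1)=\E\,\tilde\pi_K^a=\E\Bigl[\|P\|_\alpha\sum_k\pi_k^\theta\tilde\pi_k^a\Bigr].
\]
The increment is therefore $\E[\|P\|_\alpha\sum_k(\theta\pi_k+a\tilde\pi_k-\pi_k^\theta\tilde\pi_k^a)]$. The refined Young inequality~\cite{KM10} states that
\[
\theta x+ay-x^\theta y^a\ge\min(a,\theta)(\sqrt x-\sqrt y)^2\qquad(x,y\ge0).
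\]
As $\|P\|_\alpha\ge P_k$, the increment is at least $\min(a,\theta)\,\E(\sqrt{\pi_K}-\sqrt{\tilde\pi_K})^2$.

Given $K$, the pairs $(T_i,Y_i)$ are i.i.d., and $\pi_K$ is a symmetric function of them. By the Efron--Stein inequality, the last expectation is at least $\frac1q\E\Var(\sqrt{\pi_K}\,|K)$. This equals $\frac1q\Var\sqrt{\pi_K}$ by Property~\ref{prop-sym}.
\end{proof}

\section{Comparison to Previous Bounds}\label{sec-comp}

\subsection{Reverse Fano Inequalities Without Extra Traces}

The closest results are those of Sason and Verd\'u~\cite{SV18} and of Sakai and Iwata~\cite{SI17}. They give the best lower bound on $\P_s(q)$ in terms of $B_\alpha(q)$ over all joint distributions. For $\alpha=2$ and high success rates it reads
\[
1-\P_s(q)\le\frac{1-B_2(q)}{2-\sqrt2}.
\]
Thus $B_2(q)=0.95$ guarantees a success rate of about $0.915$. This loss is expensive in traces. For equidistant Gaussian signals, two fixed success rates are of the order of $\sqrt n/\beta$ traces apart, by~\eqref{eq-qmin} below. Theorem~\ref{thm-gauss} recovers the full $0.95$ with $0.205/\beta$ extra traces, for every $n$.

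\subsection{Limiting Regimes}

B\'eguinot et al.~\cite{BLRCG23} proved that $I_\infty(K;\Y|\T)=\log(M\P_s)$, so that $q_\infty=\qm$. Theorem~\ref{thm-gauss} gives a rate for this limit that is uniform in $n$, because $c_\alpha\sim\pi^2/(12\alpha^2)$ as $\alpha\to\infty$.

Wu et al.~\cite{WWSI20} showed that for a fixed finite channel, Sibson's information approaches its limit as $q\to\infty$ with the same exponent for all $\alpha\in[1,\infty]$. This concerns $p\to1$ at a fixed key size, and does not separate $\alpha=1$ from $\alpha=2$. The two orders do separate when $p$ is fixed and the key grows, as Table~\ref{tab} shows.

\begin{table}[h!]
\caption{Worst case of $\beta(\qm-q_\alpha)$ for fixed $\alpha$ and $p$, as $n\to\infty$.\label{tab}}
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{cccc}
Order & Model & Gap & Ref.\\\hline\hline
$0<\alpha\le1$ & balanced Gaussian & $\Theta(n)$ & Prop.~\ref{prop-low}\\\hline
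$1<\alpha<\infty$ & memoryless, $\beta\le1$ & $\sim\log n/(\alpha-1)$ & Thm.~\ref{thm-gap-any}\\\hline
$1<\alpha<\infty$ & balanced Gaussian, $p\ge1/2$ & $\to c_\alpha/2$ & Thm.~\ref{thm-gap-gauss}\\\hline
$\alpha=\infty$ & any & $0$ & \cite{BLRCG23}\\\hline
\end{tabular}}
\end{table}

\subsection{Origin of the Techniques}

Formula~\eqref{eq-dist} is a vector form of the $\alpha$-I-MMSE relation of Milanian, Dytso and Cardone~\cite{MDC26}. Monotonicity in the distances is known for $\alpha=\infty$; see Mourtada~\cite{Mourtada23}. The sign-crossing arguments in Lemma~\ref{lem-key} follow the method of Karlin and Novikoff~\cite{KN63}. Reeves and Pfister~\cite{RP24} combined symmetry with the Efron--Stein inequality to control a posterior, in a different problem.

\section{Application to Side-Channel Analysis}\label{sec-sca}

\subsection{Gaussian Noise and the Inversion S-Box}

By an \emph{inversion S-box} we mean the map $x\mapsto1/x$ of $\mathbb F_{2^n}$, with $1/0=0$, followed by an $\mathbb F_2$-affine bijection onto $\mathbb F_2^n$. The AES S-box is one with $n=8$. Let $w_H$ denote the Hamming weight.

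\begin{theorem}\label{thm-gap-gauss}
Let $1<\alpha<\infty$ and $\frac1M<p<1$.
\begin{enumerate}
\item[(i)] In the balanced Gaussian model, if $p\ge\frac12$, then
\begin{equation}\label{eq-gap}
0\le\beta(\qm-q_\alpha)\le c_\alpha/2 .
\end{equation}
\item[(ii)] In the memoryless model~\eqref{eq-awgn} with fixed $n$ and $f$, the gap $\beta(\qm-q_\alpha)$ converges as $\sigma\to\infty$ to its value in the balanced model, which does not depend on $\sigma$.
\item[(iii)] In the balanced model with $f=w_H\circ S$, where $S$ is an inversion S-box, $\beta(\qm-q_\alpha)\to c_\alpha/2$ as $n\to\infty$, for each fixed $p\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $B_\alpha(q_\alpha)\ge p_\alpha\ge p\ge\frac12$, and Theorem~\ref{thm-gauss} applies.

(ii) In the balanced model, $B_\alpha$ and $\P_s$ are continuous functions of $s=q/\sigma^2$. Both are strictly increasing. For $B_\alpha$ this is~\eqref{eq-dq}. For $\P_s$, the noise vectors that lead to success form $\sqrt s$ times a fixed polyhedron, which contains $0$ in its interior and is not the whole space.

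In the memoryless model take $q=\lfloor s\sigma^2\rfloor$. Given $\T$, the signals are $(f(k\oplus T_i)/\sigma)_{i\le q}$. By the law of large numbers their Gram matrix converges in probability to that of the balanced model at $s$. Since $B_\alpha$ and $\P_s$ are bounded continuous functions of the Gram matrix, they converge for each $s$. By monotonicity, $q_\alpha/\sigma^2$ and $\qm/\sigma^2$ converge to their balanced values. So does $\sigma^2\beta$, because
\[
\int\sqrt{W_jW_k}=\E\exp\Bigl(-\frac{(f(j\oplus T)-f(k\oplus T))^2}{8\sigma^2}\Bigr).
\]

(iii) First take equidistant signals, normalized as in the proof of Proposition~\ref{prop-equi} so that $\beta=\frac14$. Then $\P_s(q)=\P(\Delta\le\sqrt q)$ with $\Delta=\max_{j\ne0}N_j-N_0$. Since $\max_{j\ne0}N_j-\sqrt{2\log M}\to0$ in probability,
\begin{equation}\label{eq-qmin}
\sqrt{\qm}=\sqrt{2\log M}+\Phi^{-1}(p)+o(1).
\end{equation}
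Fix $\eta>0$. The variable $\Delta$ is a $\sqrt2$-Lipschitz function of $\N$. By isoperimetry, both $\P_s(\qm+\eta)-p$ and $p-\P_s(\qm-\eta)$ are at least a positive constant times $n^{-1/2}$ for large $n$. Proposition~\ref{prop-equi} gives
\[
B_\alpha(\qm-2c_\alpha\pm\eta)=\P_s(\qm\pm\eta)+O(1/n).
\]
By~\eqref{eq-palpha}, these two values lie on opposite sides of $p_\alpha$ for large $n$. Hence $|\qm-q_\alpha-2c_\alpha|\le\eta$, which proves the limit for equidistant signals.

Now let $f=w_H\circ S$, and write $e(z)=(-1)^{\operatorname{Tr}z}$. Then $\Var f(T)=n/4$, and $f(x)=\frac n2+\frac12\sum_{i=1}^n\pm e(\lambda_i/x)$ for some nonzero field elements $\lambda_i$. For $\delta\ne0$, the substitution $x=\delta/(1+y)$ maps $y\notin\{0,1\}$ bijectively onto $x\notin\{0,\delta\}$, and
\[
\frac{\lambda_i}x+\frac{\lambda_j}{x+\delta}=\frac{\lambda_i+\lambda_j+\lambda_iy+\lambda_j/y}\delta .
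\]
Kloosterman sums satisfy $|\sum_{y\ne0}e(\lambda y+\lambda'/y)|\le2\sqrt M$ for $\lambda,\lambda'\ne0$~\cite[Thm.~5.45]{LN97}. Hence
\[
\Bigl|\sum_xe\Bigl(\frac{\lambda_i}x+\frac{\lambda_j}{x+\delta}\Bigr)\Bigr|\le2\sqrt M+3,
\]
and $\Cov(f(T),f(T\oplus\delta))=O(n^2/\sqrt M)$ uniformly in $\delta\ne0$. All squared distances $\|x_j-x_k\|^2$, $j\neq k$, thus lie in $[8\beta,8\beta(1+\varepsilon)]$ with $\varepsilon=O(n/\sqrt M)$. By Property~\ref{prop-dist}, $\beta q_\alpha$ and $\beta\qm$ are within a factor $1+\varepsilon$ of their equidistant values. Those values are $O(n)$, so the gap changes by $O(n\varepsilon)=o(1)$.
\end{proof}

\begin{remark}
With $\gamma$ denoting Euler's constant, $c_2=\frac12\log(4e^\gamma/\pi)\approx0.409$. In~(iii) one has $\beta\sim\mathrm{SNR}/4$, where $\mathrm{SNR}=n/(4\sigma^2)$. For large $n$ the optimal attack then needs about $1.39\,n/\mathrm{SNR}$ traces, and the bound of order $2$ misses about $0.82/\mathrm{SNR}$ of them.
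\end{remark}

\subsection{Arbitrary Noise}

We do not claim~\eqref{eq-gap} for independent plaintexts at a fixed noise level. That case falls under the next theorem, which also shows that no bound independent of $n$ holds for all channels.

\begin{theorem}\label{thm-gap-any}
Fix $1<\alpha<\infty$ and $0<p<1$.
\begin{enumerate}
\item[(i)] There is a constant $A=A(\alpha,p)$ such that every memoryless model with $M>1/p$ satisfies
\begin{equation}
\beta(\qm-q_\alpha)\le\frac{\log n}{\alpha-1}+A(1+\beta).
\end{equation}
\item[(ii)] For all large $n$ there is a memoryless model with $\beta\le1$ and
\begin{equation}
\beta(\qm-q_\alpha)\ge\frac{\log n}{\alpha-1}-O(\log\log n).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) All constants depend only on $\alpha$ and $p$. Let $p'=(1+p)/2$. There is $\eta>0$ such that every random variable $Z\in[0,1]$ with $p\le\E Z^a\le p'$ satisfies
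\begin{equation}\label{eq-dich}
\E\bigl[Z^a\log\tfrac1Z\bigr]\ge\eta\quad\text{or}\quad\Var\sqrt Z\ge\eta .
\end{equation}
Indeed, these laws form a weakly compact set on which both quantities are continuous. Both vanish only if $Z$ is the constant $0$ or $1$, which is excluded.

Define $\alpha'>1$ by $1/\alpha'=\theta+a/2$. Let $r=\lceil A_1/\beta\rceil$, where the constant $A_1\ge1$ is so large that the error term of~\eqref{eq-any} at order $\alpha'$ is at most $a\eta/4$. We claim that for some constant $0<\nu\le1$,
\begin{equation}\label{eq-claim}
B_\alpha(q_\alpha+2r)\ge p+\nu/n .
\end{equation}
This is clear if $B_\alpha(q_\alpha+r)>p'$. Otherwise~\eqref{eq-dich} applies to $Z=\pi_K$ for each $q$ with $q_\alpha<q\le q_\alpha+r$.

Suppose that the first alternative holds for one such $q$. Convexity in $\theta$ (Property~\ref{prop-escort}) gives $B_{\alpha'}(q)\ge p+a\eta/2$. Theorem~\ref{thm-any} at order $\alpha'$ then gives
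\[
B_\alpha(q+r)\ge\P_s(q+r)\ge p+a\eta/4,
\]
and~\eqref{eq-claim} follows. If instead the second alternative holds for every such $q$, summing Lemma~\ref{lem-growth} gives
\[
B_\alpha(q_\alpha+r)\ge p+\min(a,\theta)\,\eta\,\frac r{q_\alpha+r}.
\]
By~\eqref{eq-union} and $r\ge\max(1,1/\beta)$, we have $q_\alpha\le\qm\le r(1+\log\frac M{1-p})$. So~\eqref{eq-claim} holds in this case too.

Finally, apply Theorem~\ref{thm-any} at order $\alpha$, starting from $q_\alpha+2r$ traces and adding
\[
r'=\Bigl\lceil\frac1\beta\Bigl(\frac{\log(n/\nu)}{\alpha-1}+\log\frac9{a^2}\Bigr)\Bigr\rceil
\]
more. The error term is at most $\nu/n$, so $\qm\le q_\alpha+2r+r'$. This proves~(i).

(ii) Consider the following channel, with a parameter $\lambda>0$. With probability $1-e^{-\lambda}$ it reveals its input $x$. Otherwise it outputs a uniform vector $U\in\mathbb F_2^n$ and the parity $\langle U,x\rangle$. Then $\beta=\log2+\lambda$.

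Let $q\le n$. If no input has been revealed, the posterior is uniform over the $Z$ solutions of $q$ random linear equations, and $\|P\|_\alpha=Z^{-a}$. Here $Z\ge2^{n-q}$ and $\E Z\le1+2^{n-q}\le2^{n-q+1}$. Using Jensen's inequality in the second line,
\begin{align*}
1-\P_s(q)&\ge e^{-\lambda q}\,(1-2^{q-n}),\\
1-B_\alpha(q)&\le e^{-\lambda q}\,(1-2^{-a(n-q+1)}).
\end{align*}
Take
\[
q'=n-\lceil\log_2n\rceil,\qquad q''=n+1-\Bigl\lfloor\frac1a\log_2\frac n{\log^2n}\Bigr\rfloor,
\]
and define $\lambda$ by $e^{-\lambda q'}=(1-p)/(1-\frac2n)$. For large $n$, $\lambda$ is positive and $O(1/n)$, so $\log2\le\beta\le1$. The first line gives $\P_s(q')<p$, whence $\qm>q'$. Since $\lambda(q'-q'')=O(\frac{\log n}n)$, the second line gives, for large $n$,
\[
\frac{1-B_\alpha(q'')}{1-p}\le\frac{e^{\lambda(q'-q'')}}{1-\frac2n}\Bigl(1-\frac{\log^2n}n\Bigr)\le1-\frac1n .
\]
By~\eqref{eq-palpha}, $B_\alpha(q'')\ge p_\alpha$ for large $n$, so $q_\alpha\le q''$. As $\frac1a-1=\frac1{\alpha-1}$, we have $q'-q''=\frac{\log_2n}{\alpha-1}-O(\log\log n)$. Multiplying by $\beta\ge\log2$ proves~(ii).
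\end{proof}

\subsection{Orders $\alpha\le1$}

In the balanced model, \eqref{eq-union} gives $\beta\qm=O(n)$ for fixed $p$. For $\alpha\le1$ the bound can miss a fixed fraction of these traces.

\begin{proposition}\label{prop-low}
Fix $0<\alpha\le1$ and $0<p<1$. In the balanced Gaussian model where $f$ is the indicator function of $0$, as $n\to\infty$,
\begin{equation}
\beta(\qm-q_\alpha)\ge\tfrac12\bigl(1-p-o(1)\bigr)\log M .
\end{equation}
\end{proposition}
\begin{proof}
After rescaling $q$, the signals form the standard basis and $\beta=\frac14$. By~\eqref{eq-qmin}, $\qm\sim2\log M$. The likelihood ratios with respect to pure noise are $L_k=\exp(\sqrt q\,Y_k-q/2)$.

Let $\alpha=1$. Given $K=0$, we have $\log L_0\sim\mathcal N(q/2,q)$, while the other $L_k$ are independent of $L_0$ and have mean $1$. By Jensen's inequality,
\begin{align*}
I_1&=\E\log\frac{ML_0}{\sum_kL_k}\ge\E\log\frac{ML_0}{L_0+M}\\
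&\ge\min(q/2,\log M)-\sqrt q-\log2 .
\end{align*}
Since $d_1(p\|\frac1M)=p\log M+O(1)$, we get $q_1\le(2p+o(1))\log M$.

Let $\alpha<1$. Then $I_\alpha=\frac\alpha{\alpha-1}\log\E_0(\frac1M\sum_kL_k^\alpha)^{1/\alpha}$, where the $L_k$ are i.i.d.\ under pure noise. For fixed $q$, the law of large numbers in $L^{1/\alpha}$ shows that $I_\alpha\to\alpha q/2$ as $M\to\infty$. Since $d_\alpha(p\|\frac1M)$ stays bounded, $q_\alpha=O(1)$.
\end{proof}

\end{document}
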